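\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}

\title{Post-Dantzig estimation of every coefficient in non-sparse ``large $p$ and small $n$'' models with non-normal covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When $p$ is much larger than $n$ and the design distribution is unknown, confidence intervals for a regression coefficient rely on sparsity of the coefficients or of the precision matrix. For normal covariates this is known to be unavoidable. We show that it is avoidable when the covariates have a Gaussian copula and the covariate of interest is not normal. The margins and the latent correlation matrix are unknown, and the latter need only be well conditioned. For every $\beta$ of bounded Euclidean norm and $n\ge C\log p$, our estimator satisfies, with high probability,
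$$|\hat\beta_j-\beta_j|\le\min\{|\beta_j|,\ C\nu_j^{-1}\sqrt{\log p/n}\}\quad\mbox{for all } j,$$
where $\nu_j$ measures the non-normality of the $j$th covariate. It comes with simultaneous confidence intervals. The coefficients of a selected sub-model have $\sqrt n$-consistent, asymptotically normal estimators, even when $p$ grows exponentially in a power of $n$. The method takes a Hermite polynomial of a Dantzig combination of normal scores as an instrumental variable. This raises all remaining correlations to a power and makes dense confounding negligible. Lower bounds show that the rates are optimal and that neither non-normality nor the copula condition can be dropped.

\medskip
{\it Keywords.} Bias correction, Dantzig selector, Gaussian copula, Hermite polynomial, instrumental variable, non-sparse model, simultaneous inference.

\medskip
{\it AMS subject classification}: 62J05, 62F12, 62G20, 62C20.

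\medskip
{\it Running head.} Post-Dantzig inference without sparsity.
\end{abstract}

\noindent{\large\bf 1. Introduction}

\medskip
In a regression with far more covariates than observations, interest usually lies in a few coefficients, often those retained by a selection method. If the model also contains many small coefficients, the discarded covariates act together as a confounder and the retained coefficients are estimated with bias. Lin, Zhu and Gai (2010) asked for $\sqrt n$-consistent estimation in this situation. They proposed to correct the sub-model chosen by the Dantzig selector with instrumental variables built from the covariates themselves. To calculate these instruments they assume that only boundedly many covariances between retained and discarded covariates are nonzero.

Later work has kept sparsity in one place or another. The debiased LASSO (Zhang and Zhang 2014; van de Geer {\it et al.} 2014; Javanmard and Montanari 2014) needs $o(\sqrt n/\log p)$ nonzero coefficients, and Cai and Guo (2017) showed that this order is essentially necessary. Sup-norm bounds for the Dantzig selector need sparsity and small coherence (Lounici 2008). Dense coefficients are allowed by Zhu and Bradic (2018) and by Bradic, Fan and Zhu (2022), provided a row of the precision matrix is known or sparse. The latter paper also proves that this proviso cannot be removed. With no sparsity at all, consistent estimators exist when $p$ is proportional to $n$ (Chen, Liu and Mukherjee 2024). Lu (2026) recently found the minimax rate in that regime, and it is polynomially slower than $n^{-1/2}$ as soon as $p/n$ stays above one. These results suggest that the goal of Lin, Zhu and Gai is out of reach.

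However, all of these lower bounds are proved with normal covariates. We consider covariates that become jointly normal after unknown increasing transformations, that is, the Gaussian copula or nonparanormal model (Liu, Lafferty and Wasserman 2009). We assume no sparsity of the coefficients, of the correlation matrix or of its inverse, and we prove the following.
\begin{itemize}
\item[(a)] All coefficients of non-normal covariates can be estimated simultaneously at the rate $\sqrt{\log p/n}$, which is the rate for an orthogonal design, whenever $n\ge C\log p$. There are simultaneous confidence intervals of this length (Theorem 3.2).
\item[(b)] The coefficients of a selected sub-model of non-normal covariates have $\sqrt n$-consistent, asymptotically normal estimators if $\log p\le n^\kappa$ with $\kappa<1/6$. Any $\kappa<1$ is allowed if the marginal transformations are not polynomials (Theorem 3.3).
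\item[(c)] For $p\gg n^2$, the coefficient of a normal covariate has no consistent estimator. The dependence of our bound on the degree of non-normality is sharp along families approaching the normal law (Theorem 4.1).
\end{itemize}

Non-normality has been used for identification before. Lewbel (1997) built instruments from higher moments. Park and Gupta (2012) observed that a non-normal regressor needs no external instrument if it is tied to a normal error by a Gaussian copula, and Breitung, Mayer and Wied (2024) gave asymptotic theory for such corrections in fixed dimension. This is the closest earlier idea. Here nothing is assumed about the law of the omitted term, which is a sum over $p$ dependent non-normal covariates. Hermite expansions under a Gaussian copula were used by Guo and Zhang (2022) to bound restricted eigenvalues in additive models.

In high dimensions, Mackey, Syrgkanis and Zadik (2018) allow $o(n^{2/3}/\log p)$ nonzero coefficients when one covariate has a non-normal residual. Jin, Mackey and Syrgkanis (2025) obtain higher-order robustness when that residual is independent of the other covariates. Both need consistent estimates of the nuisance regressions. In our setting such estimates need not exist, no independent residual is assumed, and all covariates are treated alike.

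Section 2 explains the bias of linear corrections. Section 3 constructs the instruments and states the results on estimation and prediction. Section 4 gives lower bounds, and Section 5 gives examples and limitations. All proofs are in the Appendix.

\bigskip
\noindent{\large\bf 2. The Dantzig selector and its bias in non-sparse models}

\medskip
We observe $n$ independent copies of $(X,Y)$, where $X=(X_1,\dots,X_p)'$, $p\ge n$, and
$$Y=\mu+\beta'X+\varepsilon,\qquad E(\varepsilon|X)=0.\eqno(2.1)$$
The Dantzig selector (Cand\`es and Tao 2007) minimizes the $\ell_1$ norm of the coefficient vector subject to every covariate having a small sample covariance with the residual. Suppose that it retains $Z$ and discards $U$, with coefficients $\theta$ and $\gamma$. Least squares in the sub-model then estimates $\theta+\Cov(Z)^{-1}\Cov(Z,U)\gamma$, and not $\theta$.

The usual correction for $\beta_j$ uses a linear instrument $V=u'X$. With $\rho_k=\Cov(V,X_k)$,
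$$\Cov(V,Y)=\rho_j\beta_j+\sum_{k\ne j}\rho_k\beta_k.\eqno(2.2)$$
A linear program of Dantzig type can make each $|\rho_k|$, $k\ne j$, small, but it cannot make $\sum_{k\ne j}\rho_k^2$ small. For instance, if $\rho_k=\beta_k=p^{-1/2}$, no single term of (2.2) is detectable, yet the sum is close to one.

In the same example $\sum_{k\neq j}\rho_k^3\beta_k$ is about $1/p$. We therefore look for an instrument whose covariances with the covariates are powers of the $\rho_k$. For normal covariates, a Hermite polynomial of $V$ is uncorrelated with all the omitted covariates, but it is also uncorrelated with $X_j$. A non-normal margin restores the correlation with $X_j$.

\bigskip
\noindent{\large\bf 3. Post-Dantzig estimation and prediction with Hermite instruments}

\medskip
\noindent{\bf 3.1 Bias-correcting instruments.} For a random variable $D$ write $\|D\|_q=(E|D|^q)^{1/q}$. We assume the following for a constant $M\ge1$, which the procedure does not need to know.
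\begin{itemize}
\item[(C1)] $X_k=f_k(G_k)$ with $f_k$ strictly increasing and $\Var(X_k)=1$. Here $G\sim N(0,\Sigma)$, and $\Sigma$ is a correlation matrix with eigenvalues in $[1/M,M]$.
\item[(C2)] $\|c'(X-EX)\|_{12}\le M\|c\|_{\ell_2}$ for all $c\in R^p$, $\|\varepsilon\|_{12}\le M$, and $E(\varepsilon^2|X)\ge1/M$.
\item[(C3)] $\|\beta\|_{\ell_2}\le M$.
\end{itemize}
The functions $f_k$ and the matrix $\Sigma$ are unknown. Condition (C3) only keeps $\Var(Y)$ bounded, and all $p$ coefficients may be nonzero. The first part of (C2) holds for some $M$ if the $f_k$ are absolutely continuous and $\|f_k'(G_k)\|_{12}$ is bounded; see (A.1). The error may be heteroscedastic.

Let $h_r$ be the Hermite polynomials, orthonormal for $N(0,1)$, and put $a_{kr}=E\{X_kh_r(G_k)\}$. Then $\sum_{r\ge1}a_{kr}^2=1$, and $X_k$ is normal exactly when $a_{k1}=1$. Fix integers $3\le\underline r\le\bar r$ and measure non-normality by
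$$\nu_k=\max_{\underline r\le r\le\bar r}|a_{kr}|.$$
With $\underline r=3$ and $\bar r$ large, this detects every departure from normality.

\medskip
{\bf Proposition 3.1} {\it For every $c>0$ there are $\bar r$ and $c'>0$, depending only on $c$ and $M$, such that under (C1) and (C2), $1-a_{k1}^2\ge c$ implies $\max_{3\le r\le\bar r}|a_{kr}|\ge c'$.}

\medskip
Let $V$ be a linear combination of $G$ with variance one, and now put $\rho_k=E(VG_k)$. Mehler's formula states that $E\{h_r(V)|G_k\}=\rho_k^rh_r(G_k)$. Hence, for $r\ge1$,
$$E\{h_r(V)X_k\}=\rho_k^ra_{kr},\qquad E\{h_r(V)Y\}=\rho_j^ra_{jr}\beta_j+\sum_{k\ne j}\rho_k^ra_{kr}\beta_k.\eqno(3.1)$$
By (C1), $\sum_k\rho_k^2\le M$. If $\bar\rho=\max_{k\ne j}|\rho_k|$ and $r\ge2$, then for any vector $\gamma$,
$$\Big|\sum_{k\ne j}\rho_k^ra_{kr}\gamma_k\Big|\le\min\Big\{\bar\rho^{\,r-1}\sqrt M\,\|\gamma\|_{\ell_2},\ \ \bar\rho^{\,r-2}M\max_{k}|a_{kr}\gamma_k|\Big\}.\eqno(3.2)$$
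So $h_r(V)$ is a nearly valid instrument for $X_j$ once the \emph{largest} correlation $\bar\rho$ is small. A Dantzig constraint delivers this without any sparsity.

\medskip
\noindent{\bf 3.2 Estimation procedure.} Divide the sample into three parts of size $m=\lfloor n/3\rfloor$. Put
$$L=\lceil50\log p\rceil,\qquad b=\lfloor m/L\rfloor,\qquad\lambda=b^{-1/5},\qquad\varsigma=\lambda^2\log(1/\lambda).$$
From each of the second and third parts form $L$ disjoint blocks of size $b$. A ratio with zero denominator is set to zero.

{\it Step 1 (Dantzig directions).} On the first part compute Kendall's correlations $\hat\tau_{jk}$ and put $\hat\Sigma_{jk}=\sin(\pi\hat\tau_{jk}/2)$. With ${\bf e}_j$ the $j$th coordinate vector, let
$$u_j\in\arg\min\{\|u\|_{\ell_1}:\ \|\hat\Sigma u-{\bf e}_j\|_{\ell_\infty}\le\lambda\},\eqno(3.3)$$
and let $u_j={\bf e}_j$ if the program is infeasible. This is the program of Cai, Liu and Luo (2011), in the rank-based form of Liu {\it et al.} (2012) and Xue and Zou (2012). In our setting $u_j$ need not be close to a column of $\Sigma^{-1}$.

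Let $B$ be a block of $N$ further observations, and let $R_{ik}$ be the rank of $X_{ik}$ within $B$. The normal scores are $\hat G_{ik}=\Phi^{-1}\{R_{ik}/(N+1)\}$. Let $\hat W_i$ be $u_j'\hat G_i$ clipped to $[-\log N,\log N]$, and put $\hat s^2=N^{-1}\sum_{i\in B}\hat W_i^2$. For an observed variable $D$ with block mean $\bar D$ define
$$T_{jr}(D;B)=\frac1N\sum_{i\in B}h_r(\hat W_i/\hat s)(D_i-\bar D).\eqno(3.4)$$

{\it Step 2 (adjustment of the response).} For each $k$ and $\underline r\le r\le\bar r$, let $\hat y_{kr}$ and $\hat d_{kr}$ be the medians of $T_{kr}(Y;B)$ and $T_{kr}(X_k;B)$ over the blocks of the second part. Put
$$\tilde\beta_{kr}=(\hat y_{kr}/\hat d_{kr})\,{\bf 1}\{|\hat y_{kr}|>\varsigma\}.$$
Let $r(j)$ maximize $|\hat d_{jr}|$ over $r$, write $T_j=T_{j,r(j)}$, and define
$$Y^{(j)}=Y-\sum_{k\ne j}\tilde\beta_{k,r(j)}X_k.$$

{\it Step 3 (intervals and estimator).} Let $S_j(t)$ be the fraction of blocks of the third part for which $T_j(Y^{(j)}-tX_j;B)>0$. Let ${\cal C}_j$ be the smallest closed interval, possibly unbounded, that contains
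$$\{t:\ 1/4\le S_j(t)\le3/4\}.$$
Let $\hat\beta_j$ be the point of ${\cal C}_j$ nearest to zero, or zero if ${\cal C}_j$ is empty.

Step 3 inverts a test, as in Anderson and Rubin (1949). It uses only the signs of block statistics, in the spirit of Kuchibhotla, Balakrishnan and Wasserman (2024). Each $S_j$ is a step function with at most $L$ jumps, so the whole procedure takes polynomial time.

\medskip
\noindent{\bf 3.3 Simultaneous inference and asymptotic normality.} The main result is the following.

\medskip
{\bf Theorem 3.2} {\it Assume (C1)--(C3). There is a constant $C$, depending only on $M$ and $\bar r$, such that if $p\ge n\ge C\log p$, then with probability at least $1-C/p$ the following hold for all $j=1,\dots,p$.
\begin{itemize}
\item[(i)] $\beta_j\in{\cal C}_j$.
\item[(ii)] If $\nu_j\ge C\sqrt{\log p/n}$, the length of ${\cal C}_j$ is at most $C\nu_j^{-1}\sqrt{\log p/n}$.
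\item[(iii)] $\hat\beta_j$ lies between $0$ and $\beta_j$, and
$|\hat\beta_j-\beta_j|\le\min\{|\beta_j|,\ C\nu_j^{-1}\sqrt{\log p/n}\}$.
\end{itemize}}

{\bf Remark 3.1} Coverage does not require non-normality; a normal covariate simply receives an uninformative interval. The bound for $\beta_j$ does not involve the non-normality of any other covariate. Since the intervals are simultaneous, they remain valid after any selection of a sub-model from the same data.

\medskip
For a sub-model of fixed size the logarithm can be removed. Let $\hat I$ be a set of $q$ indices chosen from the first two parts of the sample by any rule, for example the $q$ largest coefficients of the Dantzig selector. Put $\theta=(\beta_j)_{j\in\hat I}$. Fix $K\ge2$ and form $K$ disjoint blocks $B_1,\dots,B_K$ of size $\lfloor m/K\rfloor$ from the third part. For $j\in\hat I$ define
$$\hat\theta_{jl}=\frac{T_j(Y^{(j)};B_l)}{T_j(X_j;B_l)},\qquad\hat\theta_j=\frac1K\sum_{l=1}^K\hat\theta_{jl},\qquad\hat\sigma_j^2=\frac1{K-1}\sum_{l=1}^K(\hat\theta_{jl}-\hat\theta_j)^2.$$

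{\bf Theorem 3.3} {\it Consider any sequence of models satisfying (C1)--(C3) with $p\ge n$ and $\log p\le n^\kappa$, where $\kappa<1-5/(2\underline r)$. Let $q$ be fixed, and suppose that $P(\min_{j\in\hat I}\nu_j\ge\nu_0)\to1$ for some $\nu_0>0$. Then
$$\sqrt n\,\Gamma_n^{-1/2}(\hat\theta-\theta)\stackrel{D}{\longrightarrow}N(0,I_q),$$
where the eigenvalues of $\Gamma_n$ lie in a fixed compact subset of $(0,\infty)$ with probability tending to one. For each component, $\sqrt K(\hat\theta_j-\beta_j)/\hat\sigma_j$ converges in distribution to Student's $t$ with $K-1$ degrees of freedom.}

\medskip
{\bf Remark 3.2} The sequence of models is arbitrary, so the convergence is uniform. With $\underline r=3$, Proposition 3.1 shows that every non-normal margin is covered when $\kappa<1/6$. If $f_j$ is not a polynomial, infinitely many $a_{jr}$ are nonzero, so a suitable $\underline r$ allows any $\kappa<1$. The studentization by blocks is that of Ibragimov and M\"uller (2010).

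\medskip
\noindent{\bf 3.4 Prediction.} Theorem 3.2 also gives a prediction bound of the ``ideal risk'' form of Cand\`es and Tao (2007), for arbitrary $\beta$, together with a guarantee on selection.

\medskip
{\bf Corollary 3.4} {\it On the event of Theorem 3.2, for a new observation $X$,
$$\Var_X\{(\hat\beta-\beta)'X\}\le C\sum_{j=1}^p\min\Big\{\beta_j^2,\ \frac{\log p}{n\nu_j^2}\Big\}.$$
Every nonzero $\hat\beta_j$ has the sign of $\beta_j$, and $\hat\beta_j\ne0$ whenever $|\beta_j|>C\nu_j^{-1}\sqrt{\log p/n}$.}

\bigskip
\noindent{\large\bf 4. Lower bounds}

\medskip
The rate $\sqrt{\log p/n}$ in sup-norm is the minimax rate even for independent covariates. We now show that the dependence on non-normality is also intrinsic.

Let $f$ be strictly increasing, and suppose that $f(G_1)$ has mean zero, variance one and a bounded twelfth moment. The function $f$ may depend on $n$. Put $a=E\{f(G_1)G_1\}$ and $\nu_*=(1-a^2)^{1/2}$. Let $p_0=\lfloor p/2\rfloor$, and let ${\cal P}(f)$ be the set of models satisfying (C1)--(C3) in which $f_k=f$ for $k\le p_0$ and the other margins are standard normal. We take $M$ larger than a constant that depends only on the bound on the twelfth moment.

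\medskip
{\bf Theorem 4.1} {\it Suppose that $p/n^2\to\infty$. For all large $n$, every estimator $\check\beta$ satisfies the following, even if $f$ is known.
\begin{itemize}
\item[(i)] $\displaystyle\sup_{{\cal P}(f)}P\Big(|\check\beta_1-\beta_1|\ge\tfrac14\min\{1,\ \nu_*^{-1}n^{-1/2}\}\Big)\ge\tfrac13$.
\item[(ii)] $\displaystyle\sup_{{\cal P}(f)}P\Big(\max_{j\le p_0}|\check\beta_j-\beta_j|\ge\tfrac14\min\{1,\ \nu_*^{-1}\sqrt{\log p/n}\}\Big)\ge\tfrac13$.
\item[(iii)] Suppose that (C1) is replaced by the requirements that $X_1$ has the law of $f(G_1)$ and that $\Cov(X)$ is a correlation matrix with eigenvalues in $[1/M,M]$. Then $\sup P(|\check\beta_1-\beta_1|\ge1/4)\ge1/3$.
\end{itemize}}

The case $\nu_*=0$ of (i) is an impossibility result of the kind proved by Bradic, Fan and Zhu (2022). Theorems 3.3 and 4.1 together give a dichotomy. Fix the law of $X_1$, and let $n^2\ll p\le\exp(n^\kappa)$ with $\kappa<1/6$. Under (C1)--(C3), with $M$ large enough, \emph{the minimax error for $\beta_1$ is of order $n^{-1/2}$ if $X_1$ is not normal, and does not tend to zero if $X_1$ is normal.}

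\bigskip
\noindent{\large\bf 5. Examples and limitations}

\medskip
For a log-normal margin, $f(x)\propto e^{tx}$, we have $a_r=t^r/\{r!(e^{t^2}-1)\}^{1/2}$, so every order $r$ can be used. More generally, an increasing polynomial is unbounded in both directions. Hence no continuous margin that is bounded on one side, such as a gamma, beta or uniform law, has a polynomial $f$. For such margins Theorem 3.3 allows any $\kappa<1$.

For $f(x)\propto x+t\{\Phi(x)-1/2\}$ with $0<t\le1$, both $|a_3|$ and $\nu_*$ are of exact order $t$. Theorem 3.2 with $\underline r=3$ and Theorem 4.1(ii) then match. For $p\gg n^2$, the minimax sup-norm error over the non-normal covariates is of order $\min\{1,t^{-1}\sqrt{\log p/n}\}$, jointly in $n$, $p$ and $t$.

The Gaussian copula is a substantive assumption, as Theorem 4.1(iii) shows. It takes the place of sparsity. Discrete covariates and designs with unbounded eigenvalues are not covered. The constants grow quickly with $M$ and $\bar r$, and we report no numerical study. We do not claim that the variance or the range of $\kappa$ in Theorem 3.3 is the best possible.

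\bigskip
\noindent{\large\bf Appendix}

\medskip
Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $M$ and $\bar r$. The assumption $n\ge C\log p$ makes $b$ as large as we need, and $b$ is of exact order $n/\log p$.

We use the Gaussian Poincar\'e inequality in $L_q$ (Pisier 1986): for $\xi$ standard normal, $\|F(\xi)-EF(\xi)\|_q\le C_q\big\|\,\|\nabla F(\xi)\|_{\ell_2}\big\|_q$. Combined with Minkowski's inequality and (C1), it gives, for $q\ge2$ and absolutely continuous $\phi_k$ with $E\phi_k(G_k)=0$,
$$\Big\|\sum_kc_k\phi_k(G_k)\Big\|_q\le C_q\sqrt M\,\|c\|_{\ell_2}\max_k\|\phi_k'(G_k)\|_q.\eqno(A.1)$$

{\it Proof of Proposition 3.1.} Suppose not. Then there are centered increasing functions $g_l$, of variance one and with $\|g_l(G_1)\|_{12}\le M$, whose Hermite coefficients satisfy $1-a_1^2\ge c$ and $\max_{3\le r\le l}|a_r|\le1/l$. Monotonicity and the moment bound make the $g_l$ uniformly bounded on compact sets. By Helly's theorem a subsequence converges almost everywhere to a nondecreasing $g$. By uniform integrability it also converges in $L_2$.

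The limit has variance one, $1-a_1^2\ge c$, and $a_r=0$ for all $r\ge3$. So it agrees almost everywhere with a nondecreasing polynomial of degree at most two. Such a polynomial is linear, which gives $a_1^2=1$, a contradiction. \hfill$\Box$

\medskip
Put $s_j^2=u_j'\Sigma u_j$, $V_j=u_j'G/s_j$, $\rho_{jk}=E(V_jG_k)$ and $d_{jr}=\rho_{jj}^ra_{jr}$. Here and below, expectations are over a new observation, with the fitted quantities held fixed.

\medskip
{\bf Lemma A.1} {\it With probability at least $1-1/p$, for all $j$,
$$\|u_j\|_{\ell_1}\le M/\lambda,\quad\|u_j\|_{\ell_2}\le2M,\quad\tfrac12\le s_j\le2\sqrt M,\quad\rho_{jj}\ge\frac1{4\sqrt M},\quad\max_{k\ne j}|\rho_{jk}|\le3\lambda.$$}

{\it Proof.} The ranks of $X$ are those of $G$, and $\Sigma_{jk}=\sin(\pi E\hat\tau_{jk}/2)$. Hoeffding's (1963) inequality for $U$-statistics gives $P(|\hat\tau_{jk}-E\hat\tau_{jk}|\ge t)\le2\exp(-\lfloor m/2\rfloor t^2/2)$. So with probability at least $1-1/p$,
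$$\max_{j,k}|\hat\Sigma_{jk}-\Sigma_{jk}|\le Cb^{-1/2}\le\lambda^2/(2M).$$

Let $u^*$ minimize $\frac12u'\Sigma u-{\bf e}_j'u+\frac\lambda2\|u\|_{\ell_1}$. The optimality conditions give $\|\Sigma u^*-{\bf e}_j\|_{\ell_\infty}\le\lambda/2$. Comparison with $u=0$ gives
$$\frac\lambda2\|u^*\|_{\ell_1}\le\max_u\Big({\bf e}_j'u-\frac12u'\Sigma u\Big)=\frac12(\Sigma^{-1})_{jj}\le\frac M2.$$
Thus $u^*$ is feasible in (3.3). It follows that $\|u_j\|_{\ell_1}\le M/\lambda$, and then that $\|\Sigma u_j-{\bf e}_j\|_{\ell_\infty}\le3\lambda/2$.

Since $\|u_j\|_{\ell_2}\le\sqrt M\,s_j$,
$$s_j^2=u_j'{\bf e}_j+u_j'(\Sigma u_j-{\bf e}_j)\le\sqrt M\,s_j+3M/2.$$
Hence $s_j\le2\sqrt M$ and $\|u_j\|_{\ell_2}\le2M$. Finally, $s_j\rho_{jk}$ is the $k$th entry of $\Sigma u_j$. So $s_j\ge s_j\rho_{jj}\ge1-3\lambda/2\ge1/2$, and the remaining bounds follow. \hfill$\Box$

\medskip
The next lemma accounts for the use of ranks. For one or two coordinates such expansions are classical (Ruymgaart, Shorack and van Zwet 1972). Here the number of coordinates grows.

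\medskip
{\bf Lemma A.2} {\it Let $u$ be a fixed vector with $\|u\|_{\ell_1}\le MN^{1/5}$ and $\|u\|_{\ell_2}\le2M$, and suppose that $s=(u'\Sigma u)^{1/2}$ lies in $[1/2,2\sqrt M]$. Put $V=u'G/s$. Let $D$ be a function of one observation with $\|D-ED\|_{12}\le6M^2$. Let $T$ be the statistic (3.4), with $u$ in place of $u_j$ and $3\le r\le\bar r$, on a block of size $N$. Then
$$T=E\{h_r(V)D\}+\frac1N\sum_{i\in B}\psi_i+\frac{\cal E}{\sqrt N}.$$
Here the $\psi_i$ are the values at the observations of a function $\psi=h_r(V)(D-ED)+\psi_0(G)$ with $E\psi=0$ and $\|\psi\|_3\le C$. Moreover $P(|{\cal E}|>\epsilon_N)\le\epsilon_N$, for a sequence $\epsilon_N\to0$ that depends only on $M$ and $\bar r$.}

\medskip
{\it Proof.} We may assume that $ED=0$ and that $N$ is large. Write $O_i$ for the $i$th observation and $\varphi$ for the standard normal density.

{\it Step 1: one coordinate.} Fix $k$ and a function $A$ of one observation with $\|A\|_{11}\le C$. Let $x_N=\Phi^{-1}(1-1/N)$ and
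$$\chi_k(y)=\int_{-x_N}^{x_N}\{{\bf 1}(y\le x)-\Phi(x)\}\,E(A|G_k=x)\,dx.$$
Then $E\chi_k(G_k)=0$ and $\chi_k'(y)=-E(A|G_k=y){\bf 1}(|y|<x_N)$, so $\|\chi_k'(G_k)\|_3\le C$. We claim that
$$E\{|A_i|(\hat G_{ik}-G_{ik})^2\}\le CN^{-10/11}\log N,\eqno(A.2)$$
$$E\Big|\frac1N\sum_i\{A_i(\hat G_{ik}-G_{ik})-\chi_k(G_{ik})\}\Big|\le CN^{-10/11}\log N.\eqno(A.3)$$

Put $x=G_{ik}$, $t=\Phi(x)$, $\bar t=\min(t,1-t)$ and $\hat t=R_{ik}/(N+1)$. Then
$$\hat t-t=Q_i+\frac{1-2t}{N+1},\qquad Q_i=\frac1{N+1}\sum_{l\ne i}\{{\bf 1}(G_{lk}\le x)-t\}.$$
Suppose first that $|x|\le x_N$, that is, $\bar t\ge1/N$. Then $E\{(\hat t-t)^2|O_i\}\le2\bar t/N$. Since $\varphi(x)\ge c(1+|x|)\bar t$, the first two derivatives of $\Phi^{-1}$ at $t$ are bounded by $C/\bar t$ and $C/\bar t^{\,2}$. When $|\hat t-t|\le\bar t/2$ we use Taylor's formula. Otherwise we use $|\hat G_{ik}|+|x|\le C\sqrt{\log N}$. In both cases
$$(\hat G_{ik}-x)^2+\Big|\hat G_{ik}-x-\frac{\hat t-t}{\varphi(x)}\Big|\le C\log N\,\frac{(\hat t-t)^2}{\bar t^{\,2}}.$$
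If instead $|x|>x_N$, then $|\hat G_{ik}-x|\le C|x|$.

Define $\omega=\log N/(N\bar t)$ for $|x|\le x_N$, and $\omega=x^2$ otherwise. The preceding bounds show that, given $O_i$, both
$$(\hat G_{ik}-x)^2\quad\mbox{and}\quad\big|\hat G_{ik}-x-{\bf 1}(|x|\le x_N)Q_i/\varphi(x)\big|$$
have conditional mean at most $C\omega$. Direct integration gives $\|\omega\|_v\le C_vN^{-1/v}\log N$ for every $v>1$. H\"older's inequality with $v=11/10$ now proves (A.2). It also shows that, with a mean error of at most $CN^{-10/11}\log N$, we may replace $N^{-1}\sum_iA_i(\hat G_{ik}-G_{ik})$ by
$$\frac1{N(N+1)}\sum_{i\ne l}H(O_i,G_{lk}),\qquad H(O,y)=A\,{\bf 1}(|G_k|\le x_N)\,\frac{{\bf 1}(y\le G_k)-\Phi(G_k)}{\varphi(G_k)}.$$

The kernel $H$ has mean zero in its second argument and mean $\chi_k(y)$ in its first. By H\"older's inequality with $v=11/9$,
$$EH^2\le CN\,E(A^2\omega)\le CN^{2/11}\log N.$$
The terms $H(O_i,G_{lk})-\chi_k(G_{lk})$ are uncorrelated for different unordered pairs $\{i,l\}$. Their normalized sum therefore has second moment at most $CN^{-2}EH^2\le CN^{-20/11}\log N$. What remains is $\frac{N-1}{N(N+1)}\sum_l\chi_k(G_{lk})$, which differs from $N^{-1}\sum_l\chi_k(G_{lk})$ by $O(1/N)$ in mean. This proves (A.3).

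{\it Step 2: mixed moments.} Put $W=u'G$ and $\Delta_i=u'(\hat G_i-G_i)$, and let $u^{(k)}$ denote the entries of $u$. The event $\Omega=\{\max_i|W_i|\le\frac12\log N\}$ has probability at least $1-C/N$. On $\Omega$, for $1\le l\le r$,
$$|\hat W_i^l-W_i^l-lW_i^{l-1}\Delta_i|\le C(\log N)^l\Delta_i^2.$$
This is Taylor's formula if no clipping occurs. If clipping occurs, then $|\Delta_i|\ge\frac12\log N\ge1$, and the bound is immediate.

Let $D^*$ be either $1$ or $D$. Since $\Delta_i^2\le\|u\|_{\ell_1}\sum_k|u^{(k)}|(\hat G_{ik}-G_{ik})^2$, inequality (A.2) gives
$$E(|D_i^*|\Delta_i^2)\le CN^{2/5-10/11}\log N=CN^{-28/55}\log N.$$
Next apply (A.3) with $A=lW^{l-1}D^*$, which has a bounded $L_{11}$ norm because $W$ is normal. Multiply by $u^{(k)}$ and sum over $k$. We obtain
$$\frac1N\sum_i\hat W_i^lD_i^*=\frac1N\sum_i\{W_i^lD_i^*+\chi(G_i)\}+{\cal E}',\qquad\chi(G)=\sum_ku^{(k)}\chi_k(G_k),\eqno(A.4)$$
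where $E(|{\cal E}'|{\bf 1}_\Omega)\le CN^{-28/55}(\log N)^{r+1}$. As $28/55>1/2$, $\sqrt N{\cal E}'$ tends to zero in probability, uniformly. Also $E\chi=0$, and by (A.1), $\|\chi\|_3\le C\|u\|_{\ell_2}\le C$.

{\it Step 3: linearization.} Write $h_r(x)=\sum_{l\le r}c_lx^l$, $\hat\mu_l=N^{-1}\sum_i\hat W_i^l$ and $\hat\mu_l^D=N^{-1}\sum_i\hat W_i^lD_i$. Then
$$T=\sum_{l=0}^rc_l\,\hat\mu_2^{-l/2}(\hat\mu_l^D-\hat\mu_l\hat\mu_0^D).$$
The population values $EW^l$ and $E(W^lD)$ are bounded, and $EW^2\ge1/4$. So this function of the moments has bounded first and second derivatives in a fixed neighborhood of those values. At those values it equals $E\{h_r(V)D\}$.

By (A.4), each empirical moment is within $O_p(N^{-1/2})$ of its population value, uniformly. A Taylor expansion then gives the stated representation. In the linear term, the summands that contain $D$ add up to $h_r(V)D-E\{h_r(V)\}D=h_r(V)D$. All the other summands are functions of $G$ with bounded third moments. \hfill$\Box$

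\medskip
We use the following consequence of Hoeffding's inequality. If each of $L$ independent blocks has a property with probability at least $0.9$, then more than $3L/4$ of them have it, except with probability $e^{-0.045L}\le p^{-2}$.

Put $\eta_j=Y^{(j)}-\beta_jX_j$ and $d_j=d_{j,r(j)}$.

\medskip
{\bf Lemma A.3} {\it There is an event, determined by the first two parts of the sample and of probability at least $1-C/p$, on which the conclusions of Lemma A.1 hold and, for all $j$,
$$\|\eta_j-E\eta_j\|_{12}\le6M^2,\qquad|E\{h_{r(j)}(V_j)\eta_j\}|\le C\lambda^{\underline r}\log(1/\lambda),\qquad|d_j|\ge c\nu_j-Cb^{-1/2}.$$}

{\it Proof.} Condition on the first part, on the event of Lemma A.1. Lemma A.2 applies to blocks of size $b$, with $D=X_k$ and with $D=Y$. By Chebyshev's inequality, each block statistic is within $Cb^{-1/2}$ of $E\{h_r(V_k)D\}$ with probability at least $0.9$. Hence, with probability at least $1-C/p$, the same is true of all the medians. By (3.1) and the first bound in (3.2), for all $k$ and $r$,
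$$|\hat d_{kr}-d_{kr}|\le Cb^{-1/2},\qquad|\hat y_{kr}-d_{kr}\beta_k|\le Cb^{-1/2}+C\lambda^{r-1}\le C\lambda^2.\eqno(A.5)$$
Since $|d_{jr}|\ge c|a_{jr}|$, the first inequality gives the bound on $|d_j|$.

For large $b$, both errors in (A.5) are less than $\varsigma/(4M)$. There are two cases.
\begin{itemize}
\item If $|\hat y_{kr}|\le\varsigma$, then $\tilde\beta_{kr}=0$ and $|d_{kr}\beta_k|\le2\varsigma$.
\item If $|\hat y_{kr}|>\varsigma$, then $|d_{kr}\beta_k|\ge\varsigma/2$ and $|\hat y_{kr}|\le2|d_{kr}\beta_k|$. By (C3), $|d_{kr}|\ge\varsigma/(2M)$, so $|\hat d_{kr}|\ge|d_{kr}|/2$. Therefore $|\tilde\beta_{kr}|\le4|\beta_k|$ and
$|d_{kr}(\tilde\beta_{kr}-\beta_k)|\le2|\hat y_{kr}-\hat d_{kr}\beta_k|\le2\varsigma$.
\end{itemize}
Thus, for each $r$, the vector $\gamma$ with entries $\gamma_k=\beta_k-\tilde\beta_{kr}$ satisfies $\|\gamma\|_{\ell_2}\le5M$ and $\max_k|a_{kr}\gamma_k|\le C\varsigma$.

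For $r=r(j)$ we have $\eta_j=\mu+\sum_{k\ne j}\gamma_kX_k+\varepsilon$. The moment bound follows from (C2). The second bound in (3.2) gives $|E\{h_r(V_j)\eta_j\}|\le C\lambda^{r-2}\varsigma\le C\lambda^{\underline r}\log(1/\lambda)$. \hfill$\Box$

\medskip
{\it Proof of Theorem 3.2.} Condition on the first two parts, on the event of Lemma A.3. The blocks of the third part are then independent and identically distributed. Apply Lemma A.2 with $D=\eta_j$, and call the resulting function $\psi^{(j)}$. It equals $h_{r(j)}(V_j)\varepsilon$ plus a function of $G$. Since $X$ and $G$ determine each other, $E(\varepsilon|G)=0$, and so
$$1/M\le E\{h_{r(j)}^2(V_j)\varepsilon^2\}\le\Var(\psi^{(j)})\le C.$$
By Lemma A.3, the constant term of the expansion is at most $Cb^{-3/5}\log b=o(b^{-1/2})$ in absolute value. The Berry--Esseen theorem therefore gives $0.4\le P\{T_j(\eta_j;B)>0\}\le0.6$ for all $j$, once $b$ is large. By Hoeffding's inequality, $1/4\le S_j(\beta_j)\le3/4$ except with probability $2p^{-2}$. A union bound over $j$ proves (i).

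By Lemma A.2 again, a block satisfies
$$|T_j(\eta_j;B)|\le C_1b^{-1/2}\quad\mbox{and}\quad|T_j(X_j;B)-d_j|\le C_1b^{-1/2}\eqno(A.6)$$
with probability at least $0.9$, for a suitable constant $C_1$. So with probability at least $1-1/p$, for every $j$, more than $3L/4$ blocks satisfy (A.6).

Suppose that $\nu_j\ge C\sqrt{\log p/n}$ with $C$ large. By Lemma A.3, $|d_j|\ge\max(c\nu_j,2C_1b^{-1/2})$. By linearity,
$$T_j(Y^{(j)}-tX_j;B)=T_j(\eta_j;B)+(\beta_j-t)T_j(X_j;B).$$
If $|t-\beta_j|>2C_1b^{-1/2}/|d_j|$, this has the strict sign of $(\beta_j-t)d_j$ on every block that satisfies (A.6). Then $S_j(t)\notin[1/4,3/4]$. This proves (ii).

Since $\beta_j\in{\cal C}_j$, the point $\hat\beta_j$ lies between $0$ and $\beta_j$, so $|\hat\beta_j-\beta_j|\le|\beta_j|$. The other bound in (iii) follows from (ii) when $\nu_j\ge C\sqrt{\log p/n}$. Otherwise it follows from $|\beta_j|\le M$, after enlarging the constant. \hfill$\Box$

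\medskip
{\it Proof of Theorem 3.3.} In this proof constants may also depend on $q$, $K$ and $\nu_0$. Condition on the first two parts, on the event of Lemma A.3 intersected with $\{\min_{j\in\hat I}\nu_j\ge\nu_0\}$. This event has probability tending to one, and on it $|d_j|\ge c$ for $j\in\hat I$.

For large $n$ we have $N=\lfloor m/K\rfloor\ge b$, so Lemma A.2 applies to the blocks $B_l$. Since $b\ge cn^{1-\kappa}$ and $(1-\kappa)\underline r/5>1/2$, we have $\lambda^{\underline r}\log(1/\lambda)=o(n^{-1/2})$. Hence, uniformly on the conditioning event,
$$\hat\theta_{jl}-\beta_j=\frac{T_j(\eta_j;B_l)}{T_j(X_j;B_l)}=\frac1N\sum_{i\in B_l}\frac{\psi_i^{(j)}}{d_j}+o_p(n^{-1/2}).\eqno(A.7)$$

Let $\Gamma_n$ be $n/(KN)$ times the covariance matrix of $(\psi^{(j)}/d_j)_{j\in\hat I}$; off the conditioning event put $\Gamma_n=I_q$. Its eigenvalues are bounded above. For a lower bound, take a unit vector $z$ indexed by $\hat I$ and put $F=\sum_jz_jh_{r(j)}(V_j)/d_j$. As in the preceding proof,
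$$\Var\Big(\sum_jz_j\psi^{(j)}/d_j\Big)\ge E(F^2\varepsilon^2)\ge EF^2/M.$$
By (3.1) and Lemma A.1, $\Cov(F,\sum_jz_jX_j)=1+O(\lambda^3)$. By (C2), $\Var(\sum_jz_jX_j)\le M^2$. The Cauchy--Schwarz inequality then gives $EF^2\ge c$.

The third moments in (A.7) are bounded. By Lyapunov's theorem the $K$ block estimators, after standardization, converge jointly to independent standard normal vectors. Both assertions follow conditionally, uniformly on the conditioning event, and hence unconditionally. \hfill$\Box$

\medskip
{\it Proof of Corollary 3.4.} By (C2) the variance is at most $M^2\|\hat\beta-\beta\|_{\ell_2}^2$. All three statements now follow from Theorem 3.2(iii). \hfill$\Box$

\medskip
The lower bounds rest on the fact that a random direction in a large space cannot be located.

\medskip
{\bf Lemma A.4} {\it Let $d\ge n+2$. Let $w$ be uniform on the unit sphere of $R^d$, and let $\Xi$ be an independent $n\times d$ standard normal matrix. For $\zeta\in R^n$ put ${\bf U}_\zeta=\zeta w'+\Xi(I-ww')$. The total variation distance between the laws of ${\bf U}_\zeta$ and ${\bf U}_0$ is at most $C\|\zeta\|_{\ell_2}^2/\sqrt{d-n}$, with $C$ an absolute constant.}

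\medskip
{\it Proof.} Both laws are invariant under right multiplication by orthogonal matrices. So they have the same conditional law given ${\bf U}{\bf U}'$, and it suffices to compare the laws of ${\bf U}{\bf U}'$. Now ${\bf U}_\zeta{\bf U}_\zeta'=\zeta\zeta'+\Lambda$, where $\Lambda$ is standard Wishart with $d-1$ degrees of freedom. By rotation we may take $\zeta=\|\zeta\|_{\ell_2}{\bf e}_1$.

The Schur complement $\Lambda_{11}-\Lambda_{12}\Lambda_{22}^{-1}\Lambda_{21}$ is $\chi^2_{d-n}$ and is independent of $(\Lambda_{12},\Lambda_{22})$ (Muirhead 1982, Theorem 3.2.10). Adding $\zeta\zeta'$ only shifts this variable by $\|\zeta\|_{\ell_2}^2$. The $\chi^2_{d-n}$ density is unimodal and bounded by $C/\sqrt{d-n}$, which gives the result. \hfill$\Box$

\medskip
{\it Proof of Theorem 4.1.} Put $d=p-p_0$. Let $G_0,G_1,\dots,G_{p_0}$ and $\xi\in R^d$ be independent and standard normal, and let $X_k=f(G_k)$ for $k\le p_0$. For $J\le p_0$, a unit vector $w\in R^d$ and $0\le\Delta\le1/2$, define the remaining covariates $U$ and the response by
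$$\zeta=\frac{G_J+G_0}{\sqrt2},\qquad U=\zeta w+(I-ww')\xi,\qquad Y=\Delta X_J-\sqrt2\,\Delta a\,w'U+\varepsilon,$$
where $\varepsilon\sim N(0,2-\Delta^2a^2)$ is independent of everything else.

Then $U\sim N(0,I_d)$, the eigenvalues of $\Sigma$ are $1$ and $1\pm2^{-1/2}$, and $\|\beta\|_{\ell_2}\le1$. Condition (C2) follows from Rosenthal's inequality. So the model belongs to ${\cal P}(f)$. Among the first $p_0$ coefficients, $\beta_J=\Delta$ and the others vanish. Moreover,
$$Y=\Delta\{f(G_J)-aG_J\}+(\varepsilon-\Delta aG_0),$$
and the last term is $N(0,2)$ and independent of $X_1,\dots,X_{p_0}$.

Draw $w$ uniformly on the sphere. Apply Lemma A.4 conditionally on the $n$ values of $(G_0,\dots,G_{p_0},\varepsilon)$, and note that $E\zeta^2=1$. Up to a total variation error $Cn/\sqrt{d-n}=o(1)$, the data matrix of $U$ may be replaced by an independent matrix whose law does not depend on $(J,\Delta)$. It therefore suffices to consider the law $P_{J,\Delta}$ of $n$ copies of $(X_1,\dots,X_{p_0},Y)$. The law $P_0=P_{J,0}$ does not depend on $J$, and
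$${\rm KL}(P_{J,\Delta},P_0)=n\Delta^2\nu_*^2/4.$$

For (i), take $J=1$ and $\Delta=\frac12\min\{1,\nu_*^{-1}n^{-1/2}\}$. By Pinsker's inequality the total variation distance between $P_{1,\Delta}$ and $P_0$ is at most $32^{-1/2}<0.2$. So under one of the two mixtures, any estimator errs by at least $\Delta/2$ with probability at least $0.4-o(1)$.

For (ii), take $\Delta=\frac12\min\{1,\nu_*^{-1}\sqrt{\log p/n}\}$ and let $J$ be uniform on $\{1,\dots,p_0\}$. An estimator whose error on the first $p_0$ coordinates is below $\Delta/2$ identifies $J$. By Fano's inequality this fails with probability at least
$$1-\frac{(\log p)/16+\log2}{\log p_0}-o(1)\ \longrightarrow\ \frac{15}{16}.$$

For (iii), take instead $\zeta=(X_1+G_0)/\sqrt2$ and $Y=\Delta X_1-\sqrt2\,\Delta w'U+\varepsilon$, with $\varepsilon\sim N(0,2-\Delta^2)$. The covariance matrix of $X$ has unit diagonal and the same eigenvalues as above, and (C2) and (C3) hold. Now $Y=\varepsilon-\Delta G_0$ is $N(0,2)$ and independent of $X_1,\dots,X_{p_0}$ for every $\Delta$. By Lemma A.4 the mixtures for $\Delta=0$ and $\Delta=1/2$ are at total variation distance $o(1)$, which proves (iii). \hfill$\Box$

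\bigskip
\leftline{\large\bf References}

\begin{description}
\item Anderson, T. W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. {\it Ann. Math. Statist.}, {\bf 20}, 46--63.

\item Bradic, J., Fan, J. and Zhu, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. {\it Ann. Statist.}, {\bf 50}, 615--639.

\item Breitung, J., Mayer, A. and Wied, D. (2024). Asymptotic properties of endogeneity corrections using nonlinear transformations. {\it Econometrics Journal}, {\bf 27}, 362--383.

\item Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. {\it Ann. Statist.}, {\bf 45}, 615--646.

\item Cai, T. T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. {\it J. Am. Statist. Ass.}, {\bf 106}, 594--607.

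\item Cand\`es, E. J. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. {\it Ann. Statist.}, {\bf 35}, 2313--2351.

\item Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

\item Guo, Z. and Zhang, C.-H. (2022). Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. {\it Stoch. Process. Appl.}, {\bf 150}, 1037--1058.

\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. {\it J. Am. Statist. Ass.}, {\bf 58}, 13--30.

\item Ibragimov, R. and M\"uller, U. K. (2010). $t$-statistic based correlation and heterogeneity robust inference. {\it J. Bus. Econ. Statist.}, {\bf 28}, 453--468.

\item Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. {\it J. Mach. Learn. Res.}, {\bf 15}, 2869--2909.

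\item Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. {\it NeurIPS}; arXiv:2507.02275.

\item Kuchibhotla, A. K., Balakrishnan, S. and Wasserman, L. (2024). The HulC: confidence regions from convex hulls. {\it J. R. Statist. Soc.} B, {\bf 86}, 586--622.

\item Lewbel, A. (1997). Constructing instruments for regressions with measurement error when no additional data are available, with an application to patents and R\&D. {\it Econometrica}, {\bf 65}, 1201--1213.

\item Lin, L., Zhu, L. and Gai, Y. (2010). Adaptive post-Dantzig estimation and prediction for non-sparse ``large $p$ and small $n$'' models. arXiv:1008.1345.

\item Liu, H., Han, F., Yuan, M., Lafferty, J. and Wasserman, L. (2012). High-dimensional semiparametric Gaussian copula graphical models. {\it Ann. Statist.}, {\bf 40}, 2293--2326.

\item Liu, H., Lafferty, J. and Wasserman, L. (2009). The nonparanormal: semiparametric estimation of high dimensional undirected graphs. {\it J. Mach. Learn. Res.}, {\bf 10}, 2295--2328.

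\item Lounici, K. (2008). Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators. {\it Electron. J. Statist.}, {\bf 2}, 90--102.

\item Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

\item Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. {\it ICML}; arXiv:1711.00342.

\item Muirhead, R. J. (1982). {\it Aspects of Multivariate Statistical Theory.} Wiley.

\item Park, S. and Gupta, S. (2012). Handling endogenous regressors by joint estimation using copulas. {\it Marketing Science}, {\bf 31}, 567--586.

\item Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. {\it Lecture Notes in Math.}, {\bf 1206}, 167--241. Springer.

\item Ruymgaart, F. H., Shorack, G. R. and van Zwet, W. R. (1972). Asymptotic normality of nonparametric tests for independence. {\it Ann. Math. Statist.}, {\bf 43}, 1122--1135.

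\item van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. {\it Ann. Statist.}, {\bf 42}, 1166--1202.

\item Xue, L. and Zou, H. (2012). Regularized rank-based estimation of high-dimensional nonparanormal graphical models. {\it Ann. Statist.}, {\bf 40}, 2541--2571.

\item Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. {\it J. R. Statist. Soc.} B, {\bf 76}, 217--242.

\item Zhu, Y. and Bradic, J. (2018). Linear hypothesis testing in dense high-dimensional linear models. {\it J. Am. Statist. Ass.}, {\bf 113}, 1583--1600.
\end{description}

\end{document}
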